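# A SHORT GEOMETRIC ANALYSIS OF PRECONDITIONED INVERSE ITERATION: THE POOREST ITERATE AND THE SHARP ESTIMATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** One step of preconditioned inverse iteration for a real symmetric positive definite matrix is considered. If the error propagation matrix of the preconditioner has energy norm at most $\gamma<1$, then the possible iterates fill a ball. Neymeyr proved that the Rayleigh quotient has a unique maximizer on this ball, and that this vector results from inverse iteration with a nonnegative shift.

We derive this theorem from the expansion of one square and the intermediate value theorem. The same expansion, together with Temple's inequality and one plane rotation, gives the sharp convergence estimate for every iterate whose Rayleigh quotient lies strictly between two neighboring eigenvalues. Multiple eigenvalues are allowed. The proofs use no Lagrange multipliers, Karush–Kuhn–Tucker conditions or gradient flows.

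## 1. INTRODUCTION

Discretized elliptic eigenvalue problems lead to large symmetric positive definite matrices $A$ for which a factorization is too expensive, while a good approximate inverse $B^{-1}$ is often supplied by a multigrid method. Such a symmetric positive definite preconditioner is called *admissible* if

$$\|I-B^{-1}A\|_A\le\gamma \tag{1.1}$$

for a given $\gamma\in[0,1[$. Using it to solve the linear system of inverse iteration approximately, one obtains *preconditioned inverse iteration* (PINVIT),

$$x'=x-B^{-1}(Ax-\lambda x),\qquad \lambda=\frac{(x,Ax)}{(x,x)}. \tag{1.2}$$

Preconditioned gradient schemes of this kind go back to Samokish [9], and convergence estimates were given by D'yakonov and Orekhov [3].

The sharp theory is due to Neymeyr [7, 8]. The main theorem of [7] (Theorem 4.10, which contains Theorem 4.8) identifies the poorest iterate. If $x$ is not an eigenvector, then exactly one of the possible iterates $x'$ has the largest Rayleigh quotient, and it is a positive multiple of $(\alpha+A)^{-1}x$ for a unique $\alpha\ge0$. Theorem 5.1 of [7] evaluates this largest value in $\mathbf R^2$. In [8] the two-dimensional value is shown to be the sharp bound in any dimension: if $\lambda_i<\lambda<\lambda_{i+1}$ for neighboring eigenvalues, then the Rayleigh quotient $\lambda'$ of $x'$ satisfies

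$$\lambda'\le\lambda_{i,i+1}(\lambda,\gamma)<\lambda, \tag{1.3}$$

where the bound depends only on $\lambda_i$, $\lambda_{i+1}$, $\lambda$ and $\gamma$. Knyazev and Neymeyr [4] deduced a more compact estimate, which remains in use; see [2] for a recent application.

We give short, self-contained proofs of all these statements. The results are known, and our contribution lies in the arguments.

The earlier proofs all start from an unknown extremal point and examine necessary conditions. In [7] Lagrange multipliers are used. The degenerate cases are then excluded one at a time, with the help of two inequalities on weighted means, the estimate of [3] and an appendix of [8]. Knyazev and Neymeyr [5] obtain the shifted equation from a tangency condition and determine the sign of the shift in the two-dimensional case. They reach that case by integrating a gradient flow, and they ask for a textbook-level proof. The shortest proof of the convergence estimate known to us is that of Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [1]. It verifies a constraint qualification, applies the Karush–Kuhn–Tucker conditions, and determines the signs of two coefficients of a cubic polynomial in order to reduce the dimension to two.

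Two observations make this machinery unnecessary.

First, the elementary inequality which shows that PINVIT decreases the Rayleigh quotient ([5, Theorem 2.2], [1, Section 4]) can also be applied to a shifted matrix. It then shows directly that the shifted inverse iterate is the unique global maximizer. Certifying a global extremum by a positive definite shifted matrix is familiar from trust region problems [6].

Second, the gradient flow of [5] can be replaced by a rotation in a single plane, the one spanned by the lower and the upper spectral part of the new iterate. The other ingredients of our proof of (1.3) are taken from [5, Theorems 2.5 and 2.6]. They are Temple's inequality, the triangle inequality for angles, and the monotonicity of the gap between two opening angles.

Section 2 recalls the geometry of the iteration. Section 3 contains the proof of the main theorem of [7]. Section 4 treats the two-dimensional case, and Section 5 extends its bound to arbitrary dimension. Appendix A converts the bound into the algebraic forms given in [7].

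## 2. THE BALL OF ITERATES

Let $A\in\mathbf R^{m\times m}$ be symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_n$ of arbitrary multiplicities. Write $A=X\Lambda X^T$ with $X$ orthogonal and $\Lambda$ diagonal. As in [7], we represent $x$ by the vector $c=\Lambda^{1/2}X^Tx$. The $A$-norm then becomes the Euclidean norm $|\cdot|$, and the Rayleigh quotient and its reciprocal read

$$\lambda(y)=\frac{(y,y)}{(y,\Lambda^{-1}y)},\qquad \mu(y)=\frac1{\lambda(y)}.$$

We put $\mu_j=1/\lambda_j$ and denote by $V_j$ the eigenspace of $\Lambda$ for $\lambda_j$. Angles between nonzero vectors are taken in $[0,\pi]$.

Throughout, $\gamma\in[0,1[$, and $c\ne0$ is not an eigenvector of $\Lambda$. We abbreviate

$$\lambda=\lambda(c),\qquad \mu=1/\lambda,\qquad z=\lambda\Lambda^{-1}c .$$

The following description of the iterates is from [7, Section 2].

**Lemma 2.1.** *As $B^{-1}$ runs through the admissible preconditioners, the vector $c'$ representing $x'$ runs through the ball*

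$$E_\gamma(c)=\{y\in\mathbf R^m;\ |y-z|\le\gamma|c-z|\}.$$

*Proof.* With $T=\Lambda^{1/2}X^TB^{-1}X\Lambda^{1/2}$, conditions (1.1) and (1.2) become

$$\|I-T\|_2\le\gamma,\qquad c'=z+(I-T)(c-z).$$

Hence $c'\in E_\gamma(c)$. Conversely, any $y\in E_\gamma(c)$ can be written as $y=z+\hat\gamma H(c-z)$, where $0\le\hat\gamma\le\gamma$ and $H$ is the identity or a Householder reflection. The symmetric positive definite matrix $T=I-\hat\gamma H$ defines an admissible preconditioner with $c'=y$. □

Since $(c,z)=(c,c)$, the vectors $c$ and $z-c\neq0$ are orthogonal. Thus the angle $\varphi=\angle(c,z)$ is acute and nonzero, and

$$|c|=|z|\cos\varphi,\qquad |c-z|=|z|\sin\varphi. \tag{2.1}$$

The radius of $E_\gamma(c)$ is therefore $|z|\sin\varphi_\gamma$, where

$$\varphi_\gamma=\arcsin(\gamma\sin\varphi)<\varphi .$$

**Lemma 2.2.** *Every $y\in E_\gamma(c)$ is nonzero and satisfies $\angle(y,z)\le\varphi_\gamma$. A ray from the origin which makes the angle $\varphi_\gamma$ with $z$ meets $E_\gamma(c)$ in exactly one point, the orthogonal projection of $z$ onto the ray.*

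*Proof.* From $|y-z|<|z|$ we get $(y,z)>0$. For a unit vector $v$ with $\omega=\angle(v,z)<\pi/2$ one has

$$|tv-z|^2=(t-|z|\cos\omega)^2+|z|^2\sin^2\omega .$$

Comparison with the squared radius $|z|^2\sin^2\varphi_\gamma$ gives both assertions. □

## 3. THE SUPREMUM OF THE RAYLEIGH QUOTIENT ON $E_\gamma(c)$

### 3.1. Maximization on a circular cone.

The next lemma exhibits cones on which a prescribed vector is the maximizer.

**Lemma 3.1.** *Let $S=aI+b\Lambda^{-1}$ with $a\ge0$ and $b>0$, and let $v,y$ be nonzero vectors with $\angle(y,Sv)\le\angle(v,Sv)$. Then $\lambda(y)\le\lambda(v)$, with equality only if $y$ is a positive multiple of $v$.*

*Proof.* We may take $|y|=|v|=1$. The assumption then reads $(y-v,Sv)\ge0$, and

$$b\,\big(\mu(y)-\mu(v)\big)=(y,Sy)-(v,Sv)=\big(y-v,S(y-v)\big)+2(y-v,Sv).$$

As $S$ is positive definite, the right-hand side is positive unless $y=v$. □

The choice $S=\lambda\Lambda^{-1}$, $v=c$ shows that

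$$\angle(y,z)<\varphi\quad\Longrightarrow\quad\lambda(y)<\lambda. \tag{3.1}$$

By Lemma 2.2, every step of PINVIT thus decreases the Rayleigh quotient.

### 3.2. The poorest iterate.

The following is Theorem 4.10 of [7]. The assumptions made there, that the eigenvalues are simple and that $c$ is normalized and nonnegative, are not needed.

**Theorem 3.2.** *Let $c\neq0$ not be an eigenvector of $\Lambda$, and let $\gamma\in[0,1[$. Then the Rayleigh quotient attains its supremum on $E_\gamma(c)$ at exactly one point $w$. There are unique $\alpha\ge0$ and $\beta>0$ with*

$$w=\beta(\alpha+\Lambda)^{-1}c,$$

*and*

$$\beta=\frac{\big(\lambda\Lambda^{-1}c,(\alpha+\Lambda)^{-1}c\big)}{\big((\alpha+\Lambda)^{-1}c,(\alpha+\Lambda)^{-1}c\big)}. \tag{3.2}$$

*Moreover, $\angle(w,z)=\varphi_\gamma$, and $\alpha>0$ if $\gamma>0$.*

*Proof.* For $\gamma=0$ the ball is $\{z\}$, and we take $\alpha=0$, $\beta=\lambda$.

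Let $\gamma>0$, and put $v_\alpha=(\alpha+\Lambda)^{-1}c$ for $\alpha\ge0$. The continuous function $\omega(\alpha)=\angle(v_\alpha,z)$ vanishes at $0$. It tends to $\varphi$ as $\alpha\to\infty$, because $\alpha v_\alpha\to c$. Hence $\omega(\alpha)=\varphi_\gamma$ for some $\alpha>0$. By Lemma 2.2 the ray through $v_\alpha$ meets $E_\gamma(c)$ only in $w=\beta v_\alpha$, where $\beta>0$ is given by (3.2).

Now observe that

$$z=Sv_\alpha\qquad\text{for}\quad S=\lambda(I+\alpha\Lambda^{-1}). \tag{3.3}$$

Every $y\in E_\gamma(c)$ satisfies $\angle(y,z)\le\varphi_\gamma=\angle(v_\alpha,z)$. So Lemma 3.1 gives $\lambda(y)\le\lambda(w)$, with equality only on the ray through $v_\alpha$, that is, only for $y=w$.

Finally, in both cases, $\beta v_\alpha=\tilde\beta v_{\tilde\alpha}$ implies $\beta(\tilde\alpha+\Lambda)c=\tilde\beta(\alpha+\Lambda)c$. Since $c$ and $\Lambda c$ are linearly independent, $\tilde\beta=\beta$ and $\tilde\alpha=\alpha$. □

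### 3.3. Dependence on $\gamma$.

The description of the curve of maximizers in [7, Section 4.3] follows as well. It is not used later.

**Corollary 3.3.** *In Theorem 3.2 the map $\gamma\mapsto\alpha$ is a continuous increasing bijection of $[0,1[$ onto $[0,\infty[$. The maximizer $w$ depends continuously on $\gamma$, equals $z$ for $\gamma=0$, and tends to $c$ as $\gamma\to1$.*

*Proof.* Suppose that $\omega(\alpha)=\varphi$ for some $\alpha>0$. Lemma 3.1, applied once with $v=c$ and once with (3.3), gives $\lambda(v_\alpha)\le\lambda\le\lambda(v_\alpha)$. Then $v_\alpha$ is a multiple of $c$, which is impossible as $c$ is not an eigenvector.

Thus $\omega$ maps $[0,\infty[$ onto $[0,\varphi[$. Any solution of $\omega(\alpha)=\varphi_\gamma$ yields the maximizer, so $\omega$ is injective by Theorem 3.2. Hence $\omega$ is an increasing homeomorphism, and $\alpha=\omega^{-1}(\varphi_\gamma)$. The vector $w$ is the projection of $z$ onto the span of $v_\alpha$. As $\alpha\to\infty$, it tends to the projection of $z$ onto the span of $c$, which is $c$. □

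## 4. MINI-DIMENSIONAL ANALYSIS

From now on let $\lambda_i<\lambda<\lambda_{i+1}$. The function

$$g(t)=\mu_i\cos^2t+\mu_{i+1}\sin^2t$$

decreases strictly on $[0,\pi/2]$ from $\mu_i$ to $\mu_{i+1}$. Define acute angles $\theta$, $\psi$, $\varphi^*$ and $\theta_\gamma$ by

$$g(\theta)=\mu,\qquad \tan\psi=\frac{\lambda_i}{\lambda_{i+1}}\tan\theta,\qquad \varphi^*=\theta-\psi,\qquad \theta_\gamma=\psi+\arcsin(\gamma\sin\varphi^*). \tag{4.1}$$

These angles depend only on $\lambda_i,\lambda_{i+1},\lambda,\gamma$, and they satisfy $0<\psi\le\theta_\gamma<\theta$. Therefore

$$\lambda_{i,i+1}(\lambda,\gamma):=1/g(\theta_\gamma) \tag{4.2}$$

lies in $]\lambda_i,\lambda[$. Polar angles are used in the same way in [1, Appendix II]. Appendix A shows that (4.2) agrees with the expressions in [7], so that the next theorem contains Theorem 5.1 of [7].

**Theorem 4.1.** *Let $c\in V_i\oplus V_{i+1}$ with $\lambda_i<\lambda=\lambda(c)<\lambda_{i+1}$, and let $\gamma\in[0,1[$. Then $\varphi=\varphi^*$, and the maximum of the Rayleigh quotient on $E_\gamma(c)$ equals $\lambda_{i,i+1}(\lambda,\gamma)$. It is attained by PINVIT with some admissible preconditioner.*

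*Proof.* We have $c=|c|(\cos\theta\,e+\sin\theta\,f)$ with unit vectors $e\in V_i$ and $f\in V_{i+1}$. In the plane spanned by $e$ and $f$, a vector with polar angle $t$ has the Rayleigh quotient $1/g(t)$. The polar angle of $z$ is $\psi$, so $\varphi=\varphi^*$.

The maximizer $w=\beta(\alpha+\Lambda)^{-1}c$ lies in the first quadrant of this plane. Its polar angle has the tangent

$$\frac{\alpha+\lambda_i}{\alpha+\lambda_{i+1}}\tan\theta\ge\tan\psi .$$

Since $\angle(w,z)=\varphi_\gamma$, this polar angle is $\psi+\varphi_\gamma=\theta_\gamma$. Lemma 2.1 supplies the preconditioner. □

## 5. THE SHARP ESTIMATE IN ARBITRARY DIMENSION

### 5.1. Two comparisons with the plane.

The first comparison is Temple's inequality, used as in [5, Theorem 2.5].

**Lemma 5.1.** *If $\lambda_i<\lambda(c)<\lambda_{i+1}$, then $\varphi\ge\varphi^*$, with equality exactly for $c\in V_i\oplus V_{i+1}$.*

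*Proof.* The matrix $Q=(\Lambda^{-1}-\mu_i)(\Lambda^{-1}-\mu_{i+1})$ is positive semidefinite with kernel $V_i\oplus V_{i+1}$. For $|c|=1$, (2.1) gives

$$\frac1{\cos^2\varphi}=\lambda^2|\Lambda^{-1}c|^2=\lambda^2\big((\mu_i+\mu_{i+1})\mu-\mu_i\mu_{i+1}+(c,Qc)\big). \tag{5.1}$$

For fixed $\lambda$ this is smallest exactly when $Qc=0$, and then $\varphi=\varphi^*$ by Theorem 4.1. □

The second comparison takes the place of the gradient flow. It says that a given increase of the Rayleigh quotient within $]\lambda_i,\lambda_{i+1}[$ never requires a larger rotation than it does in the plane of Section 4.

**Lemma 5.2.** *Let $\lambda_i<\lambda(y)<\lambda<\lambda_{i+1}$, and define the acute angle $\theta'$ by $g(\theta')=\mu(y)$. Then there is a vector $u$ with $\lambda(u)=\lambda$ and $\angle(u,y)\le\theta-\theta'$.*

*Proof.* Put $\mu'=\mu(y)$ and write $y=|y|(\cos t\,e+\sin t\,f)$ with unit vectors

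$$e\in V_1\oplus\dots\oplus V_i,\qquad f\in V_{i+1}\oplus\dots\oplus V_n$$

and $0<t<\pi/2$. Both parts occur because $\lambda_i<\lambda(y)<\lambda_{i+1}$. The numbers $a=\mu(e)$ and $b=\mu(f)$ satisfy

$$b\le\mu_{i+1}<\mu<\mu'<\mu_i\le a .$$

For $u=\cos s\,e+\sin s\,f$ we have $\mu(u)=a\cos^2s+b\sin^2s$. Choose $s\in\,]t,\pi/2[$ so that $\mu(u)=\mu$. Then $\angle(u,y)=s-t$ and

$$\sin^2s=\frac{a-\mu}{a-b},\qquad \sin^2t=\frac{a-\mu'}{a-b}.$$

Consequently,

$$\sin(s-t)=\frac{\sin^2s-\sin^2t}{\sin s\cos t+\cos s\sin t}=\frac{\mu'-\mu}{\sqrt{(a-\mu)(\mu'-b)}+\sqrt{(a-\mu')(\mu-b)}}\,.$$

The last denominator does not increase when $a$ is lowered to $\mu_i$ and $b$ is raised to $\mu_{i+1}$. For these values the same formula gives $\sin(\theta-\theta')$. Hence $s-t\le\theta-\theta'$. □

### 5.2. Convergence estimates.

We can now prove (1.3).

**Theorem 5.3.** *Let $\lambda_i<\lambda=\lambda(c)<\lambda_{i+1}$ and $\gamma\in[0,1[$. Then every $y\in E_\gamma(c)$, and hence every iterate of PINVIT with an admissible preconditioner, satisfies*

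$$\lambda(y)\le\lambda_{i,i+1}(\lambda,\gamma).$$

*Equality holds if and only if $c\in V_i\oplus V_{i+1}$ and $y$ is the vector $w$ of Theorem 3.2.*

*Proof.* By (3.1) we have $\lambda(y)<\lambda$. If $\lambda(y)\le\lambda_i$, the asserted inequality holds strictly. Otherwise take $u$ and $\theta'$ from Lemma 5.2. Since $\lambda(u)=\lambda$, (3.1) forces $\angle(u,z)\ge\varphi$.

The function $h(t)=t-\arcsin(\gamma\sin t)$ increases strictly on $[0,\pi/2]$, because $\sqrt{1-\gamma^2\sin^2t}\ge\cos t$ gives $h'\ge1-\gamma$. The triangle inequality for angles and Lemmas 2.2 and 5.1 now yield

$$\theta-\theta'\ \ge\ \angle(u,y)\ \ge\ \angle(u,z)-\angle(y,z)\ \ge\ h(\varphi)\ \ge\ h(\varphi^*)\ =\ \theta-\theta_\gamma .$$

Thus $\theta'\le\theta_\gamma$, which is the estimate.

Equality requires $\varphi=\varphi^*$, that is, $c\in V_i\oplus V_{i+1}$. For such $c$ it holds exactly for $y=w$, by Theorems 3.2 and 4.1. □

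In particular,

$$\Phi=\frac{\lambda_{i,i+1}(\lambda,\gamma)-\lambda_i}{\lambda-\lambda_i}<1$$

is the sharp factor announced in [7, (1.7)]. The compact estimate of [4], which is the form proved in [1, 5], is a short consequence. The inequality between tangents used below also appears in [1, Appendix II].

**Corollary 5.4.** *Under the assumptions of Theorem 5.3,*

$$\frac{\lambda(y)-\lambda_i}{\lambda_{i+1}-\lambda(y)}\le\sigma^2\,\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda},\qquad\sigma=\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}.$$

*No smaller factor is valid for all $\lambda\in\,]\lambda_i,\lambda_{i+1}[$.*

*Proof.* The function $\Delta(\xi)=(\xi-\lambda_i)/(\lambda_{i+1}-\xi)$ increases for $\xi<\lambda_{i+1}$, and

$$\Delta\big(1/g(t)\big)=\frac{\lambda_i}{\lambda_{i+1}}\tan^2t. \tag{5.2}$$

So it suffices to show $\tan\theta_\gamma\le\sigma\tan\theta$. By (4.1),

$$\tan\theta_\gamma-\tan\psi=\frac{\gamma\sin(\theta-\psi)}{\cos\theta_\gamma\cos\psi}=\gamma\,\frac{\cos\theta}{\cos\theta_\gamma}\,(\tan\theta-\tan\psi).$$

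The quotient of the cosines is less than $1$, which proves the estimate. This quotient tends to $1$ as $\lambda\to\lambda_i$, so Theorem 4.1 shows that $\sigma^2$ cannot be reduced. □

## 6. CONCLUSION

The center of the ball of iterates is the image of $(\alpha+\Lambda)^{-1}c$ under the positive definite matrix $\lambda(I+\alpha\Lambda^{-1})$. This fact identifies the poorest iterate of PINVIT and proves its uniqueness. For a Rayleigh quotient strictly between two neighboring eigenvalues, the sharp estimate then follows from one chain of inequalities between angles, without solving an extremal problem over the initial vectors.

## APPENDIX A. ALGEBRAIC FORMS OF THE BOUND

We check that (4.2) is the function given in [7, Theorem 5.1]. To match the notation there, the two eigenvalues are called $\lambda_1$ and $\lambda_2$. Put $\chi=\arcsin(\gamma\sin\varphi^*)$, so that $\theta_\gamma=\psi+\chi$.

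Let $c=(\cos\theta,\sin\theta)^T$. The ball has the center $(z_1,z_2)^T=|z|(\cos\psi,\sin\psi)^T$ and the radius $r=|z|\sin\chi$. With $l=(|z|^2-r^2)^{1/2}=|z|\cos\chi$, the addition theorem gives

$$\kappa:=\cot\theta_\gamma=\frac{z_1l-z_2r}{z_2l+z_1r},\qquad \lambda_{1,2}(\lambda,\gamma)=\frac{\lambda_1\lambda_2}{\lambda_2-\dfrac{\lambda_2-\lambda_1}{1+\kappa^2}}.$$

These are formulas (5.3) and (5.2) of [7].

For the explicit form, set

$$p=\lambda-\lambda_1,\quad q=\lambda_2-\lambda,\quad \delta=\lambda_2-\lambda_1,\quad \tau=\lambda_1+\lambda_2-\lambda,\quad P=\lambda_1\lambda_2,$$

$$K=\lambda_1^2+\lambda_2^2-\lambda(\lambda_1+\lambda_2),\qquad R=\sqrt{P+(1-\gamma^2)pq}.$$

Then

$$\lambda_2q+\lambda_1p=\delta\tau,\qquad \lambda_2q-\lambda_1p=K,\qquad \lambda\tau=P+pq,\qquad(\lambda_1+\lambda_2)\tau=K+2P.$$

By (4.1) and (5.2) we have $\tan^2\psi=\lambda_1p/(\lambda_2q)$. By (5.1) we have $\cos^2\varphi^*=P/(\lambda\tau)$, so that $\sin^2\chi=\gamma^2pq/(\lambda\tau)$. Hence

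$$\cos2\psi=\frac{K}{\delta\tau},\qquad \sin2\psi=\frac{2\sqrt{Ppq}}{\delta\tau},\qquad \cos2\chi=1-\frac{2\gamma^2pq}{\lambda\tau},\qquad \sin2\chi=\frac{2\gamma\sqrt{pq}\,R}{\lambda\tau}.$$

Inserting these into $2Pg(\theta_\gamma)=\lambda_1+\lambda_2+\delta\cos(2\psi+2\chi)$ gives

$$\lambda_{1,2}(\lambda,\gamma)=\frac{\lambda P\tau^2}{\lambda\tau(K+P)-\gamma^2pqK-2\gamma pq\sqrt P\,R},$$

which is formula (5.4) of [7].
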